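\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Extrapolation Bootstrap for Respondent-Driven Sampling Without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Respondent-driven sampling (RDS) reaches hidden populations by asking each participant to enrol a few contacts. The theory of RDS bootstraps allows a person to be enrolled repeatedly, whereas real surveys enrol each person once and often reach a sizeable share of the population. The standard estimator is then inconsistent, and the available corrections require a network model and the population size. We construct an estimator and a bootstrap that require neither. Below the usual spectral threshold, we prove that the resulting confidence intervals have asymptotically exact coverage at a positive sampling fraction, with arbitrary seeds and random numbers of recruits. This holds on dense networks and on sparse inhomogeneous random graphs. For a sample of size $n$, the intervals have length $(\log n)^{1+o(1)}/\sqrt n$. We also prove that a power of $\log n$ is unavoidable: at a small positive sampling fraction, every method that reports intervals of the customary length $O(n^{-1/2})$ has worst-case coverage tending to zero.
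\end{abstract}

\section{Introduction}

Respondent-driven sampling (RDS) is used to survey populations that have no sampling frame \citep{Hec97}. A few \textit{seeds} receive coupons to pass to their contacts. Those who enrol receive coupons in turn, and nobody may enrol twice.

Most inference for RDS sets this last rule aside. The RDS-II estimator \citep{Vol08} treats recruitment as a random walk with replacement. In that model its variance is of order $1/n$ when $m\lambda^2<1$, where $m$ is the mean number of recruits and $\lambda$ is the second absolute eigenvalue of the walk \citep{Rohe19}, and central limit theorems are available \citep{Li17}. Without replacement, well-connected people are used up first, and the estimator is biased \citep{Gile10,Barash16}. \citet{Gile11} corrected this bias for configuration graphs, on which RDS reduces to the successive sampling studied by \citet{Rosen72}. \citet{Gile15} and \citet{Fel19,Fel26a} allowed for homophily on recorded variables. These corrections need the population size, and their models exclude communities that the survey does not record.

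The estimation of uncertainty is in a similar position. The tree bootstrap of \citet{Bar16} was analysed by \citet{Green20} in the with-replacement model. \citet{Yau20} introduced the neighbourhood bootstrap and analysed it with replacement and with every coupon redeemed. They described both assumptions as unrealistic and turned to simulations without replacement, with random numbers of recruits and sampling fractions of 11\% to 23\%. Recently \citet{Fel26b} showed by simulation that hidden communities make model-based standard errors too small, and proposed a remedy with good empirical calibration. We know of no theorem that provides a valid interval, of length near $n^{-1/2}$, when a positive fraction of an unknown network is sampled.

In this paper we prove such a theorem and show that the rate $n^{-1/2}$ itself is out of reach. The main observation is that the composition of new recruits is an analytic function of the fraction already sampled, whatever the network. It can therefore be extrapolated to fraction zero, where the RDS-II weights are correct. Section \ref{sec:methods} sets out the design and the estimator. Section \ref{sec:boot} gives the bootstrap and its consistency, and Section \ref{sec:lower} gives the lower bound. All proofs are in the Appendix.

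Several ingredients have precedents. Trends along the order of recruitment have been used as a diagnostic \citep{GJS15} and to estimate population size \citep{Han14}. Removing a bias by extrapolation goes back to Richardson and underlies the method of \citet{Cook94}. Our approximation of recruitment is a form of the differential equation method \citep{Wor95}. The lower bound is in the tradition of moment-matching priors \citep{Lep99} and of their construction by complex analysis \citep{Pol17}.

\section{Methods}\label{sec:methods}

\subsection{Sampling design and assumptions}

The population has $N$ members, joined by symmetric weights $a_{ij}\in[0,1]$. An ordinary graph has weights 0 and 1. Individual $i$ has degree $d_i=\sum_ja_{ij}$ and attribute $Z_i\in\{0,1\}$. The target is $\mu=N^{-1}\sum_iZ_i$. Let $P(i,j)=a_{ij}/d_i$ and $\pi_i=d_i/\sum_jd_j$.

Participants are numbered $1,\dots,n$ in order of enrolment, and $f=n/N$. The first $s$ are seeds, chosen in any way. Participants take their turns in order, and participant $v$ enrols $\xi_v$ people. The $\xi_v$ are i.i.d.\ on $\{0,\dots,c\}$ with mean $m>1$. We condition on the sample reaching size $n$, and stop there. This defines the recruitment forest, in which $p(u)<u$ is the recruiter of $u$.

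Let $X_u$ be the individual enrolled as participant $u$. Given the forest, each recruiter chooses among the contacts who are not yet enrolled:
\begin{equation}\label{eq:design}
\Pr(X_u=j\mid X_1,\dots,X_{u-1})\ \propto\ a_{X_{p(u)}j}\,\mathbf 1\{j\notin\{X_1,\dots,X_{u-1}\}\}.
\end{equation}
The data are the numbered forest and the participants' degrees and attributes, written $d_u$ and $Z_u$.

We fix $s$, the law of $\xi_v$, and constants $\delta,\lambda>0$ with $m\lambda^2<1$. We assume the following.
\begin{itemize}
\item[(A1)] Deleting any $n$ individuals leaves every degree at least $\delta N$.
\item[(A2)] Apart from one eigenvalue equal to 1, the eigenvalues of $P$ lie in $[-\lambda,\lambda]$.
\item[(A3)] $\delta\le\mu\le1-\delta$.
\end{itemize}
The network may contain any number of hidden communities, related in any way to degrees and attributes. Assumption (A1) makes it dense. Sparse networks are treated in Theorem \ref{th:sparse}.

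\subsection{The extrapolated RDS-II estimator}

Suppose that a fraction $t$ of the population has been enrolled. Informally, let $S_j(t)$ be the chance that $j$ is still available, and let $\nu_t$ be the law of the next recruit. That person's recruiter was enrolled at about time $t/m$. This suggests the equations
\begin{equation}\label{eq:fluid}
\nu_0=\pi,\qquad \nu_t=\nu_{t/m}Q_t,\qquad S_j(t)=1-N\int_0^t\nu_x(j)\,dx,
\end{equation}
where
$$
Q_t(i,j)=\frac{a_{ij}S_j(t)}{NA_i(t)},\qquad A_i(t)=\frac1N\sum_ja_{ij}S_j(t).
$$

\begin{prop}\label{pr:fluid}
Under (A1) there are $r_1,C>0$, depending only on $\delta$ and $m$, such that \eqref{eq:fluid} has a holomorphic solution on $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,f])<r_1\}$, with $N|\nu_t(j)|\le C$ and $|A_i(t)|\ge\delta/2$. For $t\in[0,f]$, $\nu_t$ is a probability vector and $Q_t$ is a transition matrix.
\end{prop}

The RDS-II estimator averages over $t\in[0,f]$, although its weights $1/d_u$ are correct only at $t=0$. We replace this average by an extrapolation. Let $L_j$ be the Legendre polynomial of degree $j$ on $[0,1]$, with $L_j(0)=1$. For an integer $k\ge0$, put
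$$
w(x)=\frac{L_k(x)-L_{2k+1}(x)}{2x\sum_{j=k+1}^{2k+1}1/j},\qquad w_u=w(u/n),\qquad
\hat\mu_k=\frac{\sum_uw_uZ_u/d_u}{\sum_uw_u/d_u}.
$$
For $k=0$ this is RDS-II, and for $k=1$ one has $w(x)=6(1-x)(1-2x)$. In general,
\begin{equation}\label{eq:repro}
\int_0^1w(x)g(x)\,dx=g(0)\quad\text{for every polynomial $g$ of degree at most $k$.}
\end{equation}
Indeed, $\{g(x)-g(0)\}/x$ is orthogonal to $L_k$ and $L_{2k+1}$, and the Christoffel--Darboux formula gives $\int_0^1(L_{j-1}-L_j)\,dx/x=2/j$. The weights do not involve $N$, $m$ or the network.

\section{A bootstrap for sampling without replacement}\label{sec:boot}

\subsection{The extrapolation bootstrap}

The neighbourhood bootstrap draws recruiters and keeps their recruits. We change it in two ways. We keep all descendants, so as to capture dependence at every distance. We also remove the trend due to depletion, which would otherwise be counted as noise.

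\begin{enumerate}
\item Let $Y_u=(Z_u-\hat\mu_k)/d_u$, and fit the trend
$$
\hat Y_u=\sum_{j=0}^k(2j+1)L_j(u/n)\,\frac1n\sum_vL_j(v/n)Y_v.
$$
\item Call participant $r$ a \textit{head} if $p(r)\le\sqrt n<r$. The \textit{family} $F_r$ consists of $r$ and all descendants of $r$. Compute $B_r=\sum_{u\in F_r}w_u(Y_u-\hat Y_u)$.
\item Draw as many families as there are heads, uniformly and with replacement. If their totals are $B_1^*,B_2^*,\dots$, set
$$
\hat\mu_k^*=\hat\mu_k+\frac{\sum_iB_i^*-\sum_rB_r}{\sum_uw_u/d_u}.
$$
\end{enumerate}
Confidence intervals are read from the percentiles of $\hat\mu_k^*$. We write $\Pr_*$ for the resampling law given the data.

\subsection{Consistency of the extrapolation bootstrap}

\begin{theo}\textbf{(Consistency).}\label{th:main}
Consider any sequence of populations and seeds satisfying (A1)--(A3), with $N\to\infty$ and $n\ge\sqrt N$. Suppose that one of the following holds:
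\begin{enumerate}
\item[(i)] $k/\log n\to\infty$ and $k\le(\log n)^2$;
\item[(ii)] $k$ is fixed and $\sqrt n\,f^{k+1}\to0$.
\end{enumerate}
Then there are numbers $\mathrm{se}_n$, depending on the population and the forest, such that $\mathrm{se}_n\sqrt n/(k+1)$ is bounded away from zero and infinity in probability, and
$$
\frac{\hat\mu_k-\mu}{\mathrm{se}_n}\xrightarrow{d}\mathcal N(0,1),\qquad
\sup_x\left|\Pr_*\!\left(\frac{\hat\mu_k^*-\hat\mu_k}{\mathrm{se}_n}\le x\right)-\Pr\{\mathcal N(0,1)\le x\}\right|\xrightarrow{P}0.
$$
In particular, the percentile intervals have asymptotically nominal coverage, and their length is of order $(k+1)/\sqrt n$.
\end{theo}

Since the sequence is arbitrary, coverage is uniform over populations and seeds. Case (i) restricts the sampling fraction only through (A1). Case (ii) gives intervals of length $O(n^{-1/2})$ whenever $n\le N^{1-\epsilon}$ for some $\epsilon>0$.

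The next result covers, among others, degree-corrected block models with unobserved blocks and polylogarithmic degrees.

\begin{theo}\textbf{(Sparse networks).}\label{th:sparse}
In the setting of Theorem \ref{th:main}, let $a_{ii}=0$ and $D/\log N\to\infty$. Join each pair $\{i,j\}$ by an independent Poisson number of edges with mean $Da_{ij}/N$. Let each recruiter follow a uniformly chosen edge among those leading to people not yet enrolled, and let participants report their degrees in this graph. Then the conclusions of Theorem \ref{th:main} hold, with probability taken over both the graph and the sample.
\end{theo}

\section{The cost of sampling without replacement}\label{sec:lower}

In classical surveys, sampling without replacement reduces the variance. One might therefore expect a better method to remove the logarithm from Theorem \ref{th:main}(i). No method can remove it entirely.

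\begin{theo}\textbf{(Lower bound).}\label{th:lower}
Let $\delta\le1/8$. There are $\gamma,f_0>0$ with the following property. If $n/N$ tends to a limit in $(0,f_0)$ and $I_n$ is any interval computed from the data and $N$, then
$$
\inf\ \Pr\left\{\mu\in I_n\ \text{ and }\ |I_n|\le\frac{(\log n)^\gamma}{\sqrt n}\right\}\longrightarrow0,
$$
where the infimum is over populations and seeds satisfying (A1)--(A3).
\end{theo}

Taking $I_n$ to be centred at a point estimate shows that no estimator is uniformly $\sqrt n$-consistent. The best worst-case design effect thus lies between $(\log n)^{2\gamma}$ and $(\log n)^{2+o(1)}$. The proof uses people who have equal degrees but are depleted at different rates, because of differences two steps away in the network.

\section{Conclusion}

Valid confidence intervals for RDS do not require sampling with replacement, full redemption of coupons, a network model or a known population size. At a positive sampling fraction, the price of this generality is a power of $\log n$ in their length.

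We have not determined the exact power, which lies between $\gamma$ and 1. The results are asymptotic, and we have not studied the choice of $k$ in samples of practical size, where the factor $k+1$ is a real cost. They also assume that degrees are of comparable size, that participants recruit in their order of arrival, and that the number of recruits is unrelated to the recruiter's traits.

\appendix
\section*{Appendix}

The letter $C$ denotes constants that depend only on the fixed parameters. We write $\ell=\log N$, and $\tO$ hides powers of $\ell$. For a function $g$ on the population, $\osc g=\max g-\min g$, and $\|g\|$ is its standard deviation under $\pi$. By (A1), $\delta\le N\pi_j\le1/\delta$.

\subsection*{Proof of Proposition \ref{pr:fluid}}

On a disc $|t|<r_0$, write $\nu_t(j)=\pi_j\{1+tg_j(t)\}$, and give $g$ the supremum norm over $j$ and $t$. Consider the map
$$
\nu_t\mapsto\nu_{t/m}P+\nu_{t/m}(Q_t-P),
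$$
with $Q_t$ computed from $\nu$. By reversibility, the first term sends $g$ to $Pg(t/m)/m$, an operation of norm at most $1/m$. If $|g|\le B$, $Br_0\le1/2$ and $r_0$ is small, then $|S_j-1|\le C|t|$ and
\begin{equation}\label{eq:QP}
|Q_t(i,j)-P(i,j)|\le C|t|\pi_j.
\end{equation}
So the second term contributes at most a constant $C_0$ to the new $g$, independently of $B$, and its Lipschitz constant in $g$ is $O(r_0)$. With $B=C_0/(1-1/m)$ and $r_0$ small, the map is a contraction of the ball $|g|\le B$. Its fixed point is positive for real $t$. The rows of $Q_t$ sum to one, so $\nu_t$ has the same mass as $\nu_{t/m}$, and hence mass one.

To continue the solution, rewrite \eqref{eq:fluid} as
\begin{equation}\label{eq:ode}
S_j=e^{-\Phi_j},\qquad \Phi_j'(t)=\frac1N\sum_ia_{ij}\rho_i(t),\qquad \rho_i(t)=\frac{-S_i'(t/m)}{A_i(t)}.
\end{equation}
If the solution is known near $[0,T]$, this is an ordinary differential equation near $[0,\min(mT,f)]$. On the real axis, $0\le S_j\le1$ and $\sum_j(1-S_j)=Nt\le n$, so $A_i\ge\delta$ by (A1) and convexity. Cauchy's existence theorem, in the supremum norm, extends the solution to a complex neighbourhood of this interval, with radius and bounds independent of $N$. A bounded number of such steps reaches $f$.

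\subsection*{Proof of Theorem \ref{th:main}}

We first record properties of the forest and a martingale decomposition. We then control the error in \eqref{eq:fluid}, in Proposition \ref{pr:lln}, and deduce the two limit laws.

\paragraph{The forest.}
The sample reaches size $n$ with probability bounded below. By Hoeffding's inequality, with probability tending to one, $|\sum_{v\in I}\xi_v-m|I||\le C\sqrt{|I|\ell}$ for every interval $I\subset[1,n]$. Fix such a forest, and fix the seeds. Write $u\succeq v$ if $u$ equals or descends from $v$, and $d(v,u)$ for their distance. The descendants of $v$ at distance $l$ form an interval, whose size we call $n_{v,l}$. Then
\begin{equation}\label{eq:tree}
|p(u)-u/m|\le C\sqrt{u\ell},\qquad p^l(u)\le C(um^{-l}+\ell),\qquad n_{v,l}\le Cm^l\ell.
\end{equation}
The last two bounds follow by iterating $\sqrt{p(u)}\le\sqrt{u/m}+C\sqrt\ell$ and $\sqrt{n_{v,l+1}}\le\sqrt{mn_{v,l}}+C\sqrt\ell$. Consequently each $v>\sqrt n$ has $\tO(\sqrt n)$ descendants. There are $(m-1+o(1))\sqrt n$ heads, all numbered at most $C\sqrt n$.

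Choose $\lambda_1>\lambda$ and $\eta\in(0,1/4)$ with $\lambda_1m^{1/2+\eta}<1$. Given numbers $b_u\ge0$, put
$$
\kappa_v=\sum_{u\succeq v}\lambda_1^{d(v,u)}b_u.
$$
If $b_u\le1$ and at most $U$ of the $b_u$ are nonzero, then
\begin{equation}\label{eq:kappa}
\sum_v\kappa_v\le CU,\quad \max_v\kappa_v\le C\ell U^{1/2-\eta},\quad \sum_v\kappa_v^2\le C\ell U,\quad \sum_{v\le C\sqrt n}\kappa_v^2=\tO(n^{1-\eta}).
\end{equation}
To see this, count in $n_{v,l}$ only those $u$ with $b_u\ne0$, and sum over $l$, using Minkowski's inequality for the last two bounds. The estimates needed are, respectively, $\sum_vn_{v,l}\le U$, $n_{v,l}\le U^{1/2-\eta}(Cm^l\ell)^{1/2+\eta}$, $\sum_vn_{v,l}^2\le CUm^l\ell$, and
$$
\sum_{v\le C\sqrt n}n_{v,l}^2\le C\ell^2\min(nm^l,\sqrt n\,m^{2l})\le C\ell^2n^{1-\eta}m^{(1+2\eta)l}.
$$

\paragraph{A martingale decomposition.}
For a participant $u$, abbreviate $Q_{u/N}$ and $\nu_{u/N}$ to $Q_u$ and $\nu_u$. For a line of descent $v=u_0,\dots,u_l=u$, put $K_{v,u}=Q_{u_1}\cdots Q_{u_l}$. Then
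\begin{equation}\label{eq:mix}
\osc(K_{v,u}g)\le C\lambda_1^l\osc g,\qquad |K_{v,u}g-\nu_ug|\le C\bigl(\lambda_1^l+\sqrt{u\ell}/N\bigr)\osc g.
\end{equation}
For the first bound, \eqref{eq:QP} holds on all of $[0,f]$, and gives $\|Q_tg\|\le(\lambda+Ct)\|g\|$ and $\osc(Q_tg)\le C\|g\|$. By \eqref{eq:tree}, $\lambda+Cu_j/N\le\lambda_1$ for all but boundedly many $j$. For the second bound, write
$$
\nu_vK_{v,u}g-\nu_ug=\sum_{j=1}^l(\nu_{u_{j-1}}Q_{u_j}-\nu_{u_j})K_{u_j,u}g.
$$
Each measure in parentheses has mass zero. Its total variation is $O(\sqrt{u\ell}/N)$, by \eqref{eq:fluid}, \eqref{eq:tree} and the Lipschitz continuity of $\nu_t$. Now apply the first bound.

Let $g_u$ be deterministic functions with $\nu_ug_u=0$ and $|g_u|\le b_u$. Put $h_v=\sum_{u\succeq v}K_{v,u}g_u$. By \eqref{eq:mix},
\begin{equation}\label{eq:h}
\osc h_v\le C\kappa_v,\qquad |h_v|\le C\kappa_v+C\sum_{u\succeq v}b_u\sqrt{u\ell}/N.
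\end{equation}
Write $\E_u$ for expectation given $X_1,\dots,X_{u-1}$. For $u>s$, define
$$
\zeta_u=h_u(X_u)-\E_uh_u(X_u),\qquad e_u(h)=\E_uh(X_u)-Q_uh(X_{p(u)}).
$$
The $\zeta_u$ are martingale differences bounded by $C\kappa_u$. Since $g_v=h_v-\sum_{p(u)=v}Q_uh_u$, we have
\begin{equation}\label{eq:dec}
\sum_{u\succeq v}g_u(X_u)=h_v(X_v)+\sum_{u\succeq v,\,u\ne v}\{\zeta_u+e_u(h_u)\}.
\end{equation}

\begin{prop}\label{pr:lln}
Let $q=\lceil\ell\rceil$. For deterministic $h$, and for $g_u$ as above with $b_u\le1$,
$$
\Bigl\|\sum_{u\le U}g_u(X_u)\Bigr\|_{L^q}\le C\ell\sqrt U,\qquad \|e_u(h)\|_{L^q}\le C\,\frac{\ell\sqrt u}{N}\osc h.
$$
\end{prop}

To prove this, let $G_U$ be the supremum of the first norm over all such $(g_u)$. For $|g|\le1$, a Riemann sum gives
$$
\sum_{j\notin\{X_1,\dots,X_{u-1}\}}g(j)-\sum_jS_j(u/N)g(j)=-\sum_{v<u}\{g(X_v)-\nu_vg\}+O(1).
$$
Normalize $h$ to take values in $[0,1]$, and apply this with $g(j)=a_{ij}h(j)$ and with $g(j)=a_{ij}$. A maximum over $i$ costs a factor $N^{1/q}\le e$ in $L^q$. The denominators in \eqref{eq:design} and in $Q_u$ are at least $\delta N$. Hence
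$$
\|e_u(h)\|_{L^q}\le C(1+G_{u-1})(\osc h)/N.
$$
Next set $g_u=0$ for $u>U$, and sum \eqref{eq:dec} over the seeds. By \eqref{eq:kappa}, \eqref{eq:h} and Azuma's inequality, the seed terms and the martingale have norm at most $C\ell\sqrt U$. Thus
$$
G_U\le C\ell\sqrt U+\frac CN\sum_{u\le U}\kappa_u(1+G_{u-1}),
$$
where we may compute $\kappa_u$ with $b\equiv1$. Since $\sum_u\kappa_u\le Cn$, the discrete Gronwall inequality proves the proposition.

\paragraph{Reduction to a martingale.}
From $|L_j|\le1$, $L_j'(0)=-j(j+1)$ and Markov's inequality for polynomials, we obtain
\begin{equation}\label{eq:w}
|w(x)|\le C\bar w(x),\qquad |w'|\le C(k+1)^4,\qquad w(0)\ge(k+1)^2,
\end{equation}
where $\bar w(x)=\min\{(k+1)^2,1/x\}$. Let $\psi(j)=N/d_j$ and $\phi(j)=(Z_j-\mu)\psi(j)$. Both functions are bounded, $\pi\phi=0$, and $\|\phi\|\ge1/C$ by (A3). Moreover,
$$
\hat\mu_k-\mu=\sum_uw_u\phi(X_u)\Big/\sum_uw_u\psi(X_u).
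$$

By Proposition \ref{pr:fluid}, $x\mapsto\nu_{fx}\phi$ is bounded and holomorphic within distance $r_1/f$ of $[0,1]$. In case (i), Bernstein's approximation theorem provides a polynomial of degree $k$ within $Ce^{-k/C}=o(1/N)$ of it on $[0,1]$. In case (ii), its Taylor polynomial is within $O(f^{k+1})=o(n^{-1/2})$. Riemann sums and \eqref{eq:repro} therefore give $\sum_uw_u\nu_u\phi=o(\sqrt n)$. The same argument for $\psi$, together with Proposition \ref{pr:lln}, shows that the denominator is $n\{\pi\psi+o_P(1)\}$.

From now on, take $g_u=w_u(\phi-\nu_u\phi)$ and $b_u=C|w_u|=\tO(1)$. Ancestors precede their descendants, so $\sum_u\kappa_u\sqrt u\le C\sum_u|w_u|\sqrt u\le Cn^{3/2}$. By \eqref{eq:h}, \eqref{eq:dec} and Proposition \ref{pr:lln},
\begin{equation}\label{eq:lin}
\sum_uw_u\phi(X_u)=\sum_{u>s}\zeta_u+o(\sqrt n)+O_P(f\ell\sqrt n).
\end{equation}
In both cases $f\ell=o(k+1)$.

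\paragraph{The variance.}
Put $V_u=Q_uh_u^2-(Q_uh_u)^2$ and $\sigma_n^2=\sum_{u>s}\nu_{p(u)}V_u$. Proposition \ref{pr:lln}, applied after recentring $h_u$, shows that $\E_u\zeta_u^2-V_u(X_{p(u)})$ is $\tO(\kappa_u^2/\sqrt n)$ in $L^1$. In $\sum_u\{V_u(X_{p(u)})-\nu_{p(u)}V_u\}$, the terms with $u\le\sqrt n$ total $\tO(n^{1-\eta})$ by \eqref{eq:kappa}. Every other term is $\tO(n^{1/2-\eta})$, because $u$ has $\tO(\sqrt n)$ descendants. Grouping these terms by recruiter and applying Proposition \ref{pr:lln} yields
\begin{equation}\label{eq:qv}
\sum_u\E_u\zeta_u^2=\sigma_n^2+o_P(n).
\end{equation}

We next bound $\sigma_n$ from below. If $u/N$ is less than a small constant, then $\nu_{p(u)}\ge\pi/2$ and $Q_u\ge P/2$ entrywise. Hence $\nu_{p(u)}V_u\ge(1-\lambda^2)\|h_u\|^2/4$. Also,
$$
w_v^2\|\phi\|^2=\|g_v\|^2\le C\Bigl(\|h_v\|^2+\sum_{p(u)=v}\|h_u\|^2\Bigr).
$$
Sum this over $s<v\le c_0n/(k+1)^2$, for a small constant $c_0$. In this range $w_v\ge(k+1)^2/2$ by \eqref{eq:w}. It follows that $\sigma_n^2\ge n(k+1)^2/C$.

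For the upper bound, $\sigma_n^2\le C\sum_v\kappa_v^2$. The first $O(\ell)$ terms contribute $o(n)$. For the others, \eqref{eq:tree} shows that a descendant at distance $l$ is numbered at least $vm^l/C$, so
$$
\kappa_v\le C\sum_l\lambda_1^l\,n_{v,l}\,\bar w(vm^l/n).
$$
Over the random forest, the Galton--Watson second moment gives $\E n_{v,l}^2\le Cm^{2l}$. Also $\sum_v\bar w(vm^l/n)^2\le2(k+1)^2nm^{-l}$. Minkowski's inequality and $\lambda_1\sqrt m<1$ now give $\sigma_n^2=O_P(n(k+1)^2)$.

We have $\max_u|\zeta_u|=o(\sqrt n)$ by \eqref{eq:kappa}. The martingale central limit theorem, with \eqref{eq:lin} and \eqref{eq:qv}, proves the first limit law with $\mathrm{se}_n=\sigma_n/(n\,\pi\psi)$.

\paragraph{The bootstrap law.}
Uniformly in $u$, we now have $NY_u=\phi(X_u)+\tO_P(n^{-1/2})$. The map $Y\mapsto\hat Y$ has norm $\tO(1)$ for the supremum norm. It reproduces bounded polynomials of degree $k$ up to $\tO(1/n)$. The polynomial approximation above and Proposition \ref{pr:lln} therefore give $N\hat Y_u=\nu_u\phi+\tO_P(n^{-1/2})$ uniformly. Hence, uniformly over heads,
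\begin{equation}\label{eq:B}
NB_r=\sum_{u\in F_r}g_u(X_u)+\tO_P(1)=M_r+\tO_P(n^{1/4-\eta/2}),\qquad M_r=\sum_{u\in F_r\setminus\{r\}}\zeta_u.
\end{equation}
The second equality uses \eqref{eq:kappa}, \eqref{eq:h}, \eqref{eq:dec} and Proposition \ref{pr:lln}. The squares of the remainders sum to $o_P(n)$.

By \eqref{eq:kappa}, $\sum_{u\in F_r}\kappa_u^2=\tO(\sqrt n)$, so Azuma's inequality gives $\max_r|M_r|=\tO_P(n^{1/4})$. The difference $\sum_rM_r^2-\sum_{p(u)>\sqrt n}\E_u\zeta_u^2$ is a sum of martingale differences, with variance at most $C\sum_r(\sum_{u\in F_r}\kappa_u^2)^2=\tO(n^{3/2})$. With \eqref{eq:qv} and the last bound in \eqref{eq:kappa}, this shows that $\sum_r(NB_r)^2/\sigma_n^2\to1$ in probability.

The first equality in \eqref{eq:B} and Proposition \ref{pr:lln} give $\sum_rNB_r=\tO_P(\sqrt n)$. Centring the $NB_r$ thus changes their sum of squares by $o_P(n)$. Since $\max_r|NB_r|=o_P(\sigma_n)$, Lindeberg's theorem gives the second limit law.

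\subsection*{Proof of Theorem \ref{th:sparse}}

Give each pair a Poisson process on $[0,\infty)$ with rate $Da_{ij}/N$, and let its points in $[0,1]$ be the edges. A recruiter scans, from 0 upward, the processes leading to people not yet enrolled, and makes one recruitment at each point met until the turn is complete. No pair is scanned twice. So $(X_u)$ has exactly the law \eqref{eq:design}. The scan for participant $u$ lasts $E_u/(D\hat A_u)$, where $N\hat A_u\ge\delta N$ is the denominator in \eqref{eq:design}. The $E_u$ are independent standard exponentials, independent of $(X_u)$.

Condition on $\max_uE_u\le2\ell$. This event has probability $1-O(1/N)$, and the conditioning preserves independence. All scans then end before $1/2$, so they realize the stated design. We ignore the seeds, whose terms are $\tO_P(1)$.

Given $(X_u)$ and $(E_u)$, the unscanned points remain independent Poisson processes. The reported degree is thus $\tilde d_u=1+n_{u,1}+\mathrm{Poi}(\Lambda_u)$, where
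$$
\Lambda_u=\frac{Dd_u}N-\Gamma_u-H_u,\qquad \Gamma_u=\sum_{p(v)=u}E_v,\qquad H_u=\sum_{s<v\le u}\frac{E_va_{X_{p(v)}X_u}}{N\hat A_v}.
$$
We claim that $H_u=\Phi_{X_u}(u/N)+O(\ell\sqrt u/N)$ in $L^q$. Replace $X_u$ by a fixed $j$; the maximum over $j$ costs a constant factor. Replace $E_v$ by 1, using Bernstein's inequality. Replace $\hat A_v$ by $A_{X_{p(v)}}(v/N)$, using the proof of Proposition \ref{pr:lln}. Then replace each summand by its mean under $\nu_{p(v)}$, using Proposition \ref{pr:lln}. By \eqref{eq:tree}, what remains approximates the integral of $\Phi_j'$ in \eqref{eq:ode}. Each step has an error of at most the claimed order.

Let $\Psi_u(\Lambda)=\E[D/\{1+n_{u,1}+\mathrm{Poi}(\Lambda)\}]$, so that $|\Psi_u'|\le C/D$ for $\Lambda\ge\delta D/2$. Put $\Lambda_u^0=Dd_u/N-\Phi_{X_u}(u/N)$. Apart from the conditioning, $n_{u,1}+\mathrm{Poi}(\Lambda_u^0-\Gamma_u)$ counts the points of a unit Poisson process in $[0,\Lambda_u^0]$. Since $\E\{1+\mathrm{Poi}(\Lambda)\}^{-1}=(1-e^{-\Lambda})/\Lambda$, the mean of $\Psi_u(\Lambda_u^0-\Gamma_u)$ given $(X_u)$ is $D/\Lambda_u^0+O(1/N)$. Therefore
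\begin{equation}\label{eq:sp}
D/\tilde d_u=\psi(X_u)+D^{-1}\chi_{u/N}(X_u)+\varepsilon_u+\varepsilon_u',
\end{equation}
with terms as follows.
\begin{itemize}
\item The function $\chi_t(j)=D[\{d_j/N-\Phi_j(t)/D\}^{-1}-N/d_j]$ is bounded and holomorphic on $\Omega$, and vanishes at $t=0$.
\item The term $\varepsilon_u$ is the sum of $D/\tilde d_u-\Psi_u(\Lambda_u)$ and the centred value of $\Psi_u(\Lambda_u^0-\Gamma_u)$. Given $(X_u)$, any linear combination satisfies $\E(\sum\beta_u\varepsilon_u)^2\le C\sum\beta_u^2/D$. For the first summand, apply the Poisson Poincar\'e inequality, $\operatorname{Var}F(\mathrm{Poi}(\Lambda))\le\Lambda\E\{F(\mathrm{Poi}(\Lambda)+1)-F(\mathrm{Poi}(\Lambda))\}^2$, to each pair. An added edge changes only two terms, each by at most $D/\tilde d_u^2$. For the second summand, use the independence of the $\Gamma_u$.
\item The remainder satisfies $\|\varepsilon_u'\|_{L^q}\le C\ell\sqrt u/(ND)+C/N$.
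\end{itemize}

The procedure is unchanged when all degrees are rescaled, so we may compare $D/\tilde d_u$ with $\psi(X_u)$. The upper bounds in the proof of Theorem \ref{th:main} apply verbatim to the time-dependent function $(Z_j-\mu)\chi_t(j)$. The second term of \eqref{eq:sp} therefore changes the numerator, and the vector $(NB_r)$ in Euclidean norm, by $O_P(\sigma_n/D)$. The last two terms change the fitted trend by $\tO_P(n^{-1/2})$, and change the same two quantities by $o_P(\sigma_n)$. Likewise, the denominator changes by $o_P(n)$. Both limit laws are preserved.

\subsection*{Proof of Theorem \ref{th:lower}}

We build a network with hidden types, and then a signed mixture of types that has mass about one but is visible only at the very start of the survey. Perturbing the attribute by this mixture moves $\mu$ by more than the data can detect. Fix a forest with the properties recorded in the proof of Theorem \ref{th:main}.

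\paragraph{The network.}
Fix a symmetric set $\mathcal Y\subset[-1/2,1/2]$ of $6c+7$ points and a small constant $\kappa>0$. For functions on $\mathcal Y$, a bar denotes the mean, $\ip xg=\overline{xg}$, and $|\cdot|$ is the supremum norm. A \textit{density} is a nonnegative function with mean one.

The classes $\mathsf A_+$, $\mathsf A_-$ and $\mathsf C$ have $\kappa N$ members each. The remaining class $\mathsf B$ is divided equally into types $y\in\mathcal Y$. Each member of $\mathsf C$ has as its type a function $x$ on $\mathcal Y$ with $\bar x=0$ and $|x|\le1/2$, and these functions sum to zero over $\mathsf C$. People left over by rounding join $\mathsf C$ with type 0. The nonzero weights, including diagonal ones, are
$$
a(y,y')=\tfrac12,\qquad a(y,x)=\tfrac12\{1+x(y)\},\qquad a(y,\mathsf A_\pm)=\tfrac12(1\pm y),\qquad a(\mathsf A_+,\mathsf A_+)=1.
$$
The seeds lie in $\mathsf A_+$. Degrees are constant on each of the four classes. Everyone has weight at least $1/4$ to each member of $\mathsf B$, which gives (A1). Since $\operatorname{tr}P^2\le1+O(\kappa)$, (A2) holds for small $\kappa$.

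\paragraph{The reference solution.}
Consider \eqref{eq:ode} with every $x$ replaced by 0 and with no rounding. As a function of types, this \textit{reference solution} does not depend on $N$. On $\mathsf B$ it has the form
$$
\Phi_y=\Phi_0+y\alpha,\qquad A_y=A_0(1+y\beta),
$$
where $\alpha'=\kappa(\rho_+-\rho_-)/2$ and $\beta=\kappa(S_+-S_-)/(2A_0)$.

To expand these functions, note that $\rho_i(0)=2+O(\kappa)$ is the same for all $i$. Put $\tilde\pi=N\pi$ and $\dot\rho=\rho'(0)/\rho(0)$. Differentiating \eqref{eq:ode} gives $\dot\rho=P\tilde\pi+(P\dot\rho-\tilde\pi)/m$. The function $\tilde\pi$ is constant on $\mathsf B$ and has oscillation $O(\kappa)$, and each row of $P$ gives mass $1-O(\kappa)$ to $\mathsf B$. So $\osc(P\tilde\pi)=O(\kappa^2)$, and hence $\osc(\dot\rho+\tilde\pi/m)=O(\kappa^2)$. Since $\tilde\pi_+-\tilde\pi_-=2\kappa+O(\kappa^2)$, we find that $\alpha(0)=\alpha'(0)=\beta(0)=0$ and
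\begin{equation}\label{eq:exp}
\alpha''(0)=-2\kappa^2/m+O(\kappa^3),\qquad \beta'(0)=-2\kappa^2+O(\kappa^3),\qquad \Phi_0'(0)=1+O(\kappa).
\end{equation}

Now fix $\kappa$. We work on $0<t\le t_0$, shrinking the constant $t_0$ as needed, and finally set $f_0=t_0/3$. Define functions on $\mathcal Y$ by
$$
\theta(t)(y)=\frac{1-3\kappa}2\int_0^t\rho_y,\qquad b_1(t)(y)\propto e^{-y\alpha(mt)},
$$
with $b_1(t)$ a density. Up to a positive analytic factor that is free of $y$,
$$
\theta'(t)(y)=e^{-y\alpha(t/m)}\,\frac{\Phi_0'(t/m)+y\alpha'(t/m)}{1+y\beta(t)}.
$$
Let $[\cdot]_1$ and $[\cdot]_2$ be first and second divided differences at fixed points of $\mathcal Y$. By \eqref{eq:exp} and $m>1$, the function $\alpha'(t/m)-\Phi_0'(t/m)\beta(t)$ has a simple zero at 0. Expanding in $y$, we get
$$
[\theta']_1=O(t),\qquad |[\theta']_2|\asymp t^2,\qquad |[b_1]_1|\asymp t^2,\qquad [b_1]_2=O(t^4).
$$
Let $\mathcal E$ be the space of functions on $\mathcal Y$ modulo constants. A linear form $[\cdot]_2+O(t^2)[\cdot]_1$ annihilates $b_1(t)$. Its absolute value at $\theta(\tau)-\theta(t)$ is at least $|\tau^3-t^3|/C-Ct^2|\tau^2-t^2|$. Hence, in $\mathcal E$,
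\begin{equation}\label{eq:sep}
\operatorname{dist}\bigl(\theta(\tau),\ \theta(t)+\mathbb Rb_1(t)\bigr)\ge\tau^2|\tau-t|/C.
\end{equation}

Next define spaces of functions on $\mathcal Y$, in which $g$ ranges over polynomials:
$$
\mathcal V(t)=\left\{\frac{e^{-y\alpha(t)}g(y)}{(1+y\beta(mt))^{c}}:\deg g\le c\right\},\quad
\mathcal W(t)=\left\{\frac{e^{-y\alpha(t)}g(y)}{(1+y\beta(mt))^{c+1}}:\deg g\le c+2\right\}.
$$
Then $\theta'(t)\in\mathcal V(t/m)$ and $b_1(t)\in\mathcal V(mt)$. The space $\mathcal W(t)$ contains $\mathcal V(t)$, and also the $t$-derivative of every smooth family of its elements.

The sum of the constants, $\mathcal V(t/m)$ and $\mathcal W(mt)$ is direct. Indeed, after denominators are cleared, a linear relation becomes an exponential polynomial with the distinct exponents $0$, $-\alpha(t/m)$, $-\alpha(mt)$ and with coefficients of degrees at most $2c+1$, $2c+1$, $2c+2$. By Rolle's theorem it has at most $6c+6$ real zeros, unless it is trivial.

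Let $\mathcal V_0$ and $\mathcal W_0$ denote the subspaces of mean zero. Extend $\theta'(t),b_1(t)$ to a basis $\theta'(t),b_1(t),b_2(t),\dots$ of $\mathcal E$, by adjoining analytic bases of $\mathcal V_0(t/m)$ and $\mathcal W_0(mt)$ and then constant vectors. The determinant is analytic on $[0,t_0]$ and not identically zero. After shrinking $t_0$, its modulus is at least $t^J$ for some $J$.

\paragraph{A nearly invisible mixture.}
As shown below, the likelihood of the type $x$ of a participant in $\mathsf C$ has the form
\begin{equation}\label{eq:lik}
\mathcal L(x)=e^{-\ip x\theta}\,(1+\ip x{\sigma_0})\prod_{l=1}^r\frac{1+\ip x{\sigma_l}}{1+\ip x{\sigma_l'}},
\end{equation}
where $0\le r\le c$, $|\theta|\le1$, and all $\sigma_l,\sigma_l'$ are densities. Call $\mathcal L$ a \textit{reference likelihood at time $t$} if $\theta=\theta(t)$, $\sigma_0\in\mathcal V(t/m)$, and $\sigma_l\in\mathcal V(mt)$ and $\sigma_l'=b_1(t)$ for $l\ge1$.

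\begin{prop}\label{pr:mix}
There is a constant $K$ with the following property. For all small $\epsilon$, there are $R\in[\epsilon^{-1},\epsilon^{-K}]$, a set $\mathcal X$ of at most $\epsilon^{-K}$ types with $|x|\le2R^{-2}$, and real coefficients $\gamma_x$, such that
$$
\sum_x|\gamma_x|\le\exp(\epsilon^{-K}),\qquad \sum_x\gamma_x=1+O(\epsilon),\qquad \Bigl|\sum_x\gamma_x\mathcal L(x)\Bigr|\le C\mathbf 1\{t\le2\epsilon\}+\epsilon.
$$
The last bound holds for every $\mathcal L$ of the form \eqref{eq:lik} whose parameters are within $1/R$ of those of a reference likelihood at a time $t\in(0,f_0]$.
\end{prop}

We first construct a mixture of imaginary types, through its Fourier transform $H$. By the inverse function theorem, the map
$$
(\tau,z)\mapsto\theta(\tau)+\sum_jz_jb_j(\tau)\in\mathcal E
$$
is injective on boxes of radius $\epsilon^{J+1}$ about the points $(\tau,0)$ with $\tau\ge\epsilon/4$. By \eqref{eq:sep}, it is therefore a coordinate system on $\{\epsilon/4<\tau<t_0,\ |z|<\epsilon^{J+4}\}$. Each derivative of its inverse is bounded by a power of $1/\epsilon$.

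Let $\chi$ be a smooth cutoff, supported in $[-1,1]$ and equal to 1 near 0. Let $\chi_\epsilon$ be a smooth cutoff, supported in $[\epsilon,2f_0]$ and equal to 1 on $[2\epsilon,f_0]$, with $j$th derivative $O(\epsilon^{-j})$. In the coordinates above, put
$$
H=1+F(\tau)\prod_j\chi(z_j/\epsilon^{J+9}),\qquad F(\tau)=(e^{\bar\theta(\tau)}-1)\chi_\epsilon(\tau),
$$
and set $H=1$ elsewhere. Then $H(0)=1$. Fourier inversion gives $H(\cdot)=\int e^{-i\ip\omega\cdot}\,\Gamma(d\omega)$, where $\Gamma$ is a complex measure on functions of mean zero and $\int(1+|\omega|)^{c+3}|\Gamma|(d\omega)\le\epsilon^{-K_1}$ for some constant $K_1$.

Take a reference likelihood at time $t\le f_0$. Write each ratio in \eqref{eq:lik}, at $x=i\omega$, as
$$
1+i\ip\omega{\sigma_l-b_1(t)}\int_0^\infty e^{-z_1}e^{-iz_1\ip\omega{b_1(t)}}\,dz_1,
$$
and expand the product. Then $\int\mathcal L(i\omega)\,\Gamma(d\omega)$ equals $(1-\partial_{\sigma_0})H(\theta(t))$ plus integrals over $z_1$ of terms
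\begin{equation}\label{eq:terms}
(1-\partial_{\sigma_0})\partial_{e_1}\cdots\partial_{e_j}H\bigl(\theta(t)+z_1b_1(t)\bigr),\qquad j\ge1,\quad e_1,\dots,e_j\in\mathcal V_0(mt).
\end{equation}

All these terms vanish. This is clear unless the point lies in the support of $H-1$. In that case, let $\tau$ be its first coordinate. By \eqref{eq:sep}, $|t-\tau|=O(\epsilon^{J+7})$, and then $z_1=O(\epsilon^{J+5})$. By injectivity, the coordinates of the point are $(t;z_1,0,\dots,0)$. Near it, $H$ depends only on $\tau$ and $z_1$, so its derivative along $\mathcal W_0(m\tau)$ is zero. Extend $e_1$ to a smooth family $e_1(\tau)\in\mathcal V_0(m\tau)$. Then
$$
e_1=e_1(\tau)+(t-\tau)e_1'(\tau)+O((t-\tau)^2),
$$
and the first two terms lie in $\mathcal W_0(m\tau)$. So $\partial_{e_1}H$ and its gradient vanish locally on the hyperplane $\tau=t$. The vectors $e_2,\dots,e_j$ are parallel to that hyperplane, and hence \eqref{eq:terms} is zero.

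Since $\sigma_0-\theta'(t)/\bar\theta'(t)\in\mathcal V_0(t/m)$, we are left with
$$
\int\mathcal L(i\omega)\,\Gamma(d\omega)=1+F-F'/\bar\theta'=1-\chi_\epsilon-(e^{\bar\theta}-1)\chi_\epsilon'/\bar\theta',
$$
evaluated at $t$. This is bounded, and it is zero on $[2\epsilon,f_0]$.

Take $R=\epsilon^{-K_1-2}$. The function $\mathcal L(i\omega)$, and its first derivatives in $\omega$ and in the parameters, are $O((1+|\omega|)^{c+2})$. We may therefore restrict $\Gamma$ to $|\omega|\le R$, move its mass to a grid of mesh $1/R$ in that set, and move the parameters by $1/R$, with total error $O(\epsilon^2)$.

It remains to replace each nonzero grid point $i\omega$ by real types. The function
$$
G(z)=\mathcal L\left(\frac{2z}{1+z^2}\,\frac\omega{|\omega|}\right)
$$
is holomorphic in the unit disc, because $z^2+2az+1$ has its roots on the unit circle for $a\in[-1,1]$. It is bounded by $e^{CR}$ on $|z|=1-1/(4R)$. Moreover, $\mathcal L(i\omega)=G(z_0)$ for a point $z_0$ that depends only on $|\omega|$ and satisfies $|z_0|\le1-1/(2R)$. Interpolate $G$ at $M+1$ equally spaced points of $[0,R^{-2}]$, where $M=\lceil R^3\rceil$. By Hermite's formula, the error at $z_0$ is at most
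$$
CRe^{CR}\left(\frac{1-1/(2R)+R^{-2}}{1-1/(4R)-R^{-2}}\right)^{M+1}\le e^{-R}.
$$
The Lagrange coefficients do not depend on $\mathcal L$ and are bounded by $(2MR^2)^M$. The nodes correspond to real types with $|x|\le2R^{-2}$. Summing over the grid and taking real parts proves Proposition \ref{pr:mix}.

\paragraph{The priors.}
Take $\epsilon=\ell^{-1/(2K)}$ and $\Delta=\epsilon^{-1/4}N^{-1/2}$. Give each type in $\mathcal X\cup(-\mathcal X)$ to $\lfloor\kappa N/(4|\mathcal X|)\rfloor$ members of $\mathsf C$, and type 0 to the rest. Let $\varpi_x$ be the fraction of the population with type $x$. The contraction in the proof of Proposition \ref{pr:fluid} is Lipschitz in the weights and type fractions. So the solution for this network is constant on types and lies within $O(R^{-2})$ of the reference solution.

For a fixed integer $j\ge0$, let prior $j$ make the attributes independent, with mean $1/2+g(\text{type})$. Here $g(x)=j\Delta\gamma_x/\varpi_x$ on $\mathcal X$, and $g=0$ on all other types. Then $\max|g|\le N^{-1/2+o(1)}$, and under this prior
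\begin{equation}\label{eq:shift}
\mu=1/2+j\Delta+o_P(\Delta).
\end{equation}
We reveal the sequence $\mathcal C$ of the participants' classes, which determines their degrees. We will show that the law of $\mathcal C$ and the sampled attributes under prior $j$ is within $o(1)$, in total variation, of their law under prior 0.

Let $\mathbb P$ be the law of the participants' types $(T_u)$. Let $\mathbb Q$ be the Markov law on the forest with the transitions induced by $Q_u$. There are $\tO(1)$ types, and each nonzero transition probability under $\mathbb Q$ is at least $\ell^{-C}$. By Proposition \ref{pr:lln}, the expected $\chi^2$ divergence between the two transitions at each step is $\tO(1/N)$. Hence $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\tO(1)$.

Write $\mathbb P_{\mathcal C}$ and $\mathbb Q_{\mathcal C}$ for the laws given $\mathcal C$. Under $\mathbb Q_{\mathcal C}$ the types form a Markov field on the forest. Its only interactions are the factors $1+x(y)=1+O(R^{-2})$ on edges between $\mathsf B$ and $\mathsf C$.

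Let participant $u$ be in $\mathsf C$, and put $t=u/N$. All neighbours of $u$ are in $\mathsf B$. Summing out the other types shows that the law of $T_u$ is proportional to $\varpi_x\mathcal L(x)$, with $\mathcal L$ as in \eqref{eq:lik}. The exponential comes from $S_x(t)$, and the denominators come from $A_x$ at the times of the recruits of $u$. The $\sigma_l$ are the densities of the types of the recruiter ($l=0$) and the recruits, after their interactions with $u$ are removed.

Such a neighbour, if it has $r'$ recruits, has $r'$ neighbours other than $u$. Its density is proportional to a product of $S_y$ at its own time, $r'$ factors $1/A_y$ at the times of its recruits, and one factor from each other neighbour. Up to a constant, each factor of the last kind is $1\pm y$, $1$ or $1+O(R^{-2})$. By \eqref{eq:tree}, the parameters of $\mathcal L$ are thus within $O(R^{-2})$ of those of a reference likelihood at time $t$. Also $\sum_x\varpi_x\mathcal L(x)=\kappa+o(1)$. Writing $\bar g_u$ for the mean of $g(T_u)$ under $\mathbb Q_{\mathcal C}$, Proposition \ref{pr:mix} gives, uniformly in $\mathcal C$,
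\begin{equation}\label{eq:small}
\sum_u\bar g_u^2\le Cj^2\Delta^2\epsilon N\to0.
\end{equation}

\paragraph{Comparison of the priors.}
Let $B=N^{1/100}$, and let $\mathcal G$ be the event $d\mathbb P_{\mathcal C}/d\mathbb Q_{\mathcal C}\le e^B$. The chain rule and Markov's inequality give $\mathbb P(\mathcal G^c)\le\{1+\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\}/B\to0$.

Participants are distinct, and recruitment does not depend on attributes. Given $\mathcal C$, the likelihood ratio of prior $j$ to prior 0 is therefore the $\mathbb P_{\mathcal C}$-mean of $\prod_u\{1+2g(T_u)(2Z_u-1)\}$. Let $\mathcal R$ be this mean restricted to $\mathcal G$. Under prior 0 and given $\mathcal C$, we have $\E\mathcal R=\mathbb P_{\mathcal C}(\mathcal G)$. For two independent copies $T,T'$, put $U=4\sum_ug(T_u)g(T_u')$. By H\"older's inequality,
$$
\E\mathcal R^2\le\E_{\mathbb P_{\mathcal C}\otimes\mathbb P_{\mathcal C}}\bigl[\mathbf 1_{\mathcal G\times\mathcal G}\,e^U\bigr]\le\Bigl(e^{2B}\,\E_{\mathbb Q_{\mathcal C}\otimes\mathbb Q_{\mathcal C}}e^{B^2U}\Bigr)^{1/B^2}.
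$$
Under $\mathbb Q_{\mathcal C}\otimes\mathbb Q_{\mathcal C}$, the pair of types is Markov on the forest, and any two rows of a transition matrix differ by $O(R^{-2})$ in total variation. Revealing the pairs in order changes the conditional mean of $U$, at each step, by at most $C\max|g|^2\sum_l(CcR^{-2})^l$. Azuma's inequality and \eqref{eq:small} give
$$
\E\mathcal R^2\le\exp\Bigl(2/B+4\sum_u\bar g_u^2+CB^2n\max|g|^4\Bigr)=1+o(1).
$$
After averaging over $\mathcal C$, $\mathcal R\to1$ in $L^2$. Since $\mathbb P(\mathcal G^c)\to0$, the total variation distance tends to zero.

Finally, choose $0<\gamma<1/(8K)$, so that $(\log n)^\gamma/\sqrt n=o(\Delta)$. By \eqref{eq:shift}, under prior $j$ and outside an event of probability $o(1)$, the event in the theorem forces $I_n$ to lie within $\Delta/3$ of $1/2+j\Delta$. For $j=1,\dots,j_0$, these are disjoint events determined by $I_n$. Their probabilities under the respective priors differ by $o(1)$ from their probabilities under prior 0, so one of them is at most $1/j_0+o(1)$. Each prior satisfies (A3) with probability tending to one, and $j_0$ is arbitrary. This proves the theorem.

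\end{document}
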